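\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cv}{\mathrm{cv}}

\begin{document}
\title{How Robust Stability of Coupled Parabolic Systems Depends on the Space Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst growth rate of a coupled parabolic system with Dirichlet boundary conditions. Its reaction matrix, after a shift determined by the Poincar\'e constant, is arranged arbitrarily in space within a given compact set. When the bounded domain and its Poincar\'e constant are free, this rate is nondecreasing in the space dimension and constant from dimension three on. If the number of components is not restricted, it obeys no other constraint. In particular, a set of ten matrices can be stable in every planar arrangement and unstable in a three-dimensional one. On convex domains there need be no worst dimension: for one system with 17 components, the rate is negative in every dimension and tends to zero.
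\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^m$ be bounded and open, and let $z(x,t)\in\R^n$ obey
\begin{equation}\label{eq:pde}
\begin{cases}
\partial_tz=A\Delta z+B(x)z&\text{in }\Omega\\
z=0&\text{on }\partial\Omega,
\end{cases}
\end{equation}
with $A$ constant and $B$ bounded and measurable. Call $c>0$ a \emph{Poincar\'e constant} of $\Omega$ if $\|y\|\le c\|\nabla y\|$ on $H^1_0(\Omega)$. In terms of
\begin{equation}\label{eq:shift}
H:=-\Delta-c^{-2}\succeq0,\qquad C(x):=B(x)-c^{-2}A,
\end{equation}
the system reads $\partial_tz=-AHz+C(x)z$. Suppose that it is stable for every domain in $\R^m$ and every arrangement $C(x)$ of matrices from a given set. Must the same be true in $\R^{m+1}$?

The question comes from a linear matrix inequality (LMI) condition of Wakaiki \cite[Theorem~III.3]{W}. That paper names multi-dimensional domains as one of its difficulties, yet this condition does not contain $m$. Its 1-D and 3-D examples even share the constant $c=1/\pi$. The condition produces $P\succ0$ with
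\[
A^\top P+PA\succeq0,\qquad C(x)^\top P+PC(x)\preceq-\epsilon I.
\]
Such a $P$ proves stability for all $m$, $\Omega$, $c$, and all rearrangements of the matrices $C(x)$. We ask whether this blindness to the dimension belongs to the problem or only to the method.

Related LMI conditions for multi-dimensional domains appear in \cite{SF,Ar}, and instabilities in heterogeneous media are studied in \cite{GKMW}. For finite networks, Peng and Liu \cite{PL} show that the network spectrum alone does not decide stability when the nodes differ. The closest dimension effect known to us is in homogenization. Limits of scalar diffusion energies can be arbitrary Dirichlet forms when $m\ge3$ \cite{CS}, whereas equicoercive limits on a fixed planar domain remain local \cite{BC}. This does not separate growth rates, because a worst-case sequence of domains may grow without bound and need not have a limit operator. We know of no earlier result that separates dimensions in this setting.

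Let $\sigma_m$ be the worst growth rate in dimension $m$, with $\Omega$ and $c$ free, and let $\sigma_m^\cv$ be the worst rate for convex $\Omega$. We prove the following.
\begin{enumerate}
\item For coercive $A$, one has $\sigma_1\le\sigma_2\le\sigma_3=\sigma_4=\cdots$. Every such sequence occurs for $A=I$ and a finite set of $39\times39$ matrices.
\item Every nondecreasing, eventually constant sequence occurs as $(\sigma_m^\cv)$ for some $n$. Moreover, one compact set of $17\times17$ matrices has $\sigma_m^\cv<0$ for all $m$ and $\sigma_m^\cv\to0$.
\item If $c$ is prescribed, then for every $m$ some finite set of matrices $B$ is stable in dimension $m$ and unstable on a ball in $\R^{m+1}$.
\end{enumerate}
The equality $\sigma_3=\sigma_4=\cdots$ follows by combining known ways of imitating graphs and potentials by domains \cite{CS,CdV,DM}. The main work lies in the separations. We design reactions that are marginally stable only if the diffusion imitates a prescribed Markov process. We then show that planar domains cannot imitate the random walk on $K_{5,5}$, and that convex domains of bounded dimension cannot imitate Brownian motion on a sphere.

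Section~II defines the rates and constructs the reactions. Section~III treats general open sets, and Section~IV treats convex sets. Section~V gives explicit systems.

\paragraph*{Notation}
We write $\|\cdot\|$ for $L^2$ norms and operator norms, $|\cdot|$ for the Euclidean norm, and $e_j$ for standard basis vectors. Spaces are complexified when spectra are discussed. For a self-adjoint $H\succeq0$, we set $R:=(H+1)^{-1}$ and $\cE(y):=\|H^{1/2}y\|^2$. Note that $\|Ry-y\|^2\le\cE(y)$. In arguments with a sequence of domains we suppress the index, and $o(1)$ refers to that sequence. For functions, $o(1)$ is meant in $L^2$ unless stated otherwise.

\section{Preliminaries}
The following assumption is in force throughout.
\begin{assumption}
$A+A^\top\succ0$, and $\cC\subset\R^{n\times n}$ is nonempty and compact.
\end{assumption}

Let $s(H,C)$ be the supremum of the real parts of the eigenvalues of $-AH+C$. This operator has compact resolvent and generates an analytic semigroup. Hence \eqref{eq:pde} is exponentially stable exactly when $s(H,C)<0$.

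\begin{definition}[Worst growth rates]
The number $\sigma_m(\cC)$ is the supremum of $s(H,C)$ over all bounded open $\Omega\subset\R^m$, all Poincar\'e constants $c$ of $\Omega$, and all measurable $C:\Omega\to\cC$. Restricting to convex $\Omega$ defines $\sigma_m^\cv(\cC)$.
\end{definition}

Both rates are finite and satisfy
\begin{subequations}\label{eq:rules}
\begin{align}
\sigma_m(\cC)&\le\sigma_{m+1}(\cC)\\
\sigma_m(r\cC+bI)&=r\sigma_m(\cC)+b\qquad(r>0,~b\in\R)\\
\sigma_m(\cC\oplus\cC')&=\max\{\sigma_m(\cC),\sigma_m(\cC')\}.
\end{align}
\end{subequations}
For the first rule, pass to $\Omega\times(0,1)$, add $\pi^2$ to $c^{-2}$, and multiply eigenfunctions by $\sin\pi x_{m+1}$. The second follows by dilating $\Omega$. In the third, $\cC\oplus\cC'$ consists of all block diagonal pairs, and the system decouples.

We also allow $H\succeq0$ to be any self-adjoint operator with compact resolvent on a closed subspace $X$ of an $L^2$ space, with $X^n$ invariant under $C$. We then extend $R$ by zero on $X^\perp$, and write $H_k\to H$ if $\|R_k-R\|\to0$.

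\begin{lemma}\label{lem:lsc}
If $H_k\to H$ and $C_k\to C$ uniformly, then $\liminf s(H_k,C_k)\ge s(H,C)$.
\end{lemma}
\begin{proof}
The eigenvalues are the points at which
\[
F(\lambda):=I+R\big(A^{-1}(\lambda-C)-I\big)
\]
is singular. Large real $\lambda$ are not eigenvalues, so each eigenvalue $\lambda_0$ is isolated by the analytic Fredholm theorem. On a small circle around $\lambda_0$, the inverses $F_k^{-1}$ are uniformly bounded for large $k$. If infinitely many $F_k$ were invertible on the whole disc, the maximum principle would bound $F_k(\lambda_0)^{-1}$, and $F(\lambda_0)$ would be invertible.
\end{proof}

We now convert relations for the resolvent into reaction matrices.

\begin{definition}[Test and defect]
A \emph{test} consists of a compact metric space $\Theta$ and continuous functions $a_j,b_j:\Theta\to[-1,1]$, $j=1,\dots,N$. For a measurable map $x\mapsto\theta(x)\in\Theta$, set
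\[
\cD(y):=\cE(y)+\sum_{j=1}^N\big\|R\big(a_j(\theta)y\big)-b_j(\theta)y\big\|^2.
\]
The \emph{defect} is $\delta(H,\theta):=\inf_{\|y\|=1}\cD(y)$.
\end{definition}

Let $\epsilon:=1/(48N)$. To a test we attach the system
\begin{equation}\label{eq:reaction}
\begin{aligned}
\partial_ty&=-Hy-\epsilon\sum_{j=1}^N\big(a_jq_j-b_j(p_j-b_jy)\big)\\
\partial_tp_j&=-Hp_j-p_j+a_jy\\
\partial_tq_j&=-Hq_j-q_j+p_j-b_jy,
\end{aligned}
\end{equation}
where $a_j,b_j$ are evaluated at $\theta(x)$. It has $A=I$ and $n=2N+1$. Its reaction matrices $C_\theta$, $\theta\in\Theta$, form a compact set.

\begin{lemma}\label{lem:test}
For every $H$ and $\theta$, the growth rate $s$ of \eqref{eq:reaction} and the defect $\delta=\delta(H,\theta)$ satisfy
\[
s\le-\min\{1/2,\,2\epsilon\delta/3\}.
\]
If $\delta\le1/4$, then also $s\ge-2\delta$.
\end{lemma}
\begin{proof}
For $\operatorname{Re}\lambda\ge-1/2$, define
\[
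Z_j(\lambda):=(H+1+\lambda)^{-1}a_j-b_j,\quad
S(\lambda):=\sum_jZ_j(\bar\lambda)^*Z_j(\lambda).
\]
Eliminating $p_j$ and $q_j$ shows that $\lambda$ is an eigenvalue exactly when $T(\lambda):=\lambda+H+\epsilon S(\lambda)$ has a nontrivial kernel. Since $\|Z_j\|\le3$ and $\|Z_j'\|\le4$, the map $\epsilon S$ has Lipschitz constant at most $1/2$. For real $\lambda$, we have $S(\lambda)\succeq0$.

Let $T(\lambda)y=0$ and $\|y\|=1$. The imaginary part of $(y,T(\lambda)y)=0$ gives $|\operatorname{Im}\lambda|\le|\operatorname{Im}\lambda|/2$, so $\lambda$ is real. Then $\lambda\le0$ and
\[
|\lambda|=\cE(y)+\epsilon(y,S(\lambda)y)\ge\epsilon\cD(y)-|\lambda|/2.
\]
This proves the upper bound.

For real $\lambda$, the least eigenvalue $e(\lambda)$ of $T(\lambda)$ is continuous. We have $0\le e(0)\le\delta$ and, if $\delta\le1/4$, also $e(-2\delta)\le e(0)-\delta\le0$. Hence $e$ vanishes somewhere in $[-2\delta,0]$.
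\end{proof}

\section{Stability Analysis on General Open Sets}
A \emph{network} is a real symmetric matrix $H\succeq0$ with nonpositive off-diagonal entries, regarded as an operator on functions on a finite set. Its graph joins $i\ne j$ when $H_{ij}<0$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:net}
Let $\sigma_*$ be the supremum of $s(H,C)$ over all networks $H$ and all $\cC$-valued $C$. Then $\sigma_m\le\sigma_*\le\sigma_3$ for every $m$. A network with planar graph satisfies $s(H,C)\le\sigma_2$.
\end{lemma}

Fix a simple $D$-regular bipartite graph on $\{1,\dots,N\}$, with sides $I_1,I_2$ and Laplacian matrix $L$. Write $i\sim j$ for adjacency. The matrix $G:=(I+L)^{-1}$ is symmetric and entrywise nonnegative, and its rows sum to one. The \emph{graph test} is
\[
\Theta=\{1,\dots,N\},\qquad a_i=\mathbf1_{\{i\}},\qquad b_i(\ell)=G_{i\ell}.
\]
Its defect vanishes on the network $H=L$ with $\theta(\ell)=\ell$, as one sees by taking $y$ constant.

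The following proof extracts a weighted planar graph from a function with small $\cD(y)$. It ends with a weighted form of the Euler count familiar from the study of planar covers \cite{Hl}.

\begin{lemma}\label{lem:planar}
Let $m\in\{1,2\}$ and $D>2m$. The defect of the graph test has a positive lower bound over all bounded open $\Omega\subset\R^m$, all Poincar\'e constants, and all $\theta$.
\end{lemma}
\begin{proof}
1. Suppose that $\|y\|=1$ and $\cD(y)=o(1)$ along a sequence. Both $\|y\|^2$ and $\cD(y)$ are sums over the components of $\Omega$, so we may take $\Omega$ connected. Since $R$ preserves positivity and $b_i\ge0$,
\[
R(a_i|y|)-b_i|y|\ge-|R(a_iy)-b_iy|.
\]
The left-hand sides sum to $R|y|-|y|$, which is $o(1)$ because $\cE(|y|)\le\cE(y)$. Hence each of them is $o(1)$. Approximating $a_i|y|$ by nonnegative $y_i\in C_0^\infty(\Omega)$, we obtain $Y=(y_1,\dots,y_N)^\top$ with
\begin{equation}\label{eq:Y}
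RY=GY+o(1),\quad\|Y\|\to1,\quad\int y_iy_j\to0~~(i\ne j).
\end{equation}
Resolvents converge strongly along an exhaustion of $\Omega$, and $c$ remains a Poincar\'e constant of subdomains. We may therefore keep \eqref{eq:Y} and assume that $\Omega$ is connected with smooth boundary.

Set $w:=(I+L)RY$ and $h:=\sum_iw_i=\sum_iRy_i>0$. Then
\[
w=Y+o(1),\qquad Hw=LY+o(1),\qquad Hh=o(1).
\]
By Hopf's lemma, $F:=w/h$ is smooth on $\overline\Omega$. It is bounded uniformly along the sequence because $0\le Ry_i\le h$, and $\sum_iF_i=1$. In $L^1$, we have
\begin{equation}\label{eq:div}
-\operatorname{div}(h^2\nabla F_i)=hHw_i-w_iHh=\sum_jL_{ij}y_j^2+o(1).
\end{equation}
For $i\ne j$, the bound $y_j^2|F_i|\le y_j|w_i|+\|F\|_\infty\,y_j|y_j-h|$ shows that $\int y_j^2|F_i|=o(1)$. Thus
\begin{equation}\label{eq:conc}
\int y_j^2\,|F-e_j|=o(1).
\end{equation}
Since $h=0$ on $\partial\Omega$, every fixed Lipschitz function $\Phi$ satisfies
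\begin{equation}\label{eq:weak}
\int h^2\,\nabla(\Phi(F))\cdot\nabla F_i=\sum_jL_{ij}\Phi(e_j)\|y_j\|^2+o(1).
\end{equation}
In particular, $\int h^2|\nabla F_i|^2$ is bounded.

2. For distinct nonadjacent $i,k$, put $M_{ik}:=\min\{F_i,F_k\}$. Almost everywhere,
\[
|\nabla M_{ik}|^2=\nabla M_{ik}\cdot(\nabla F_i+\nabla F_k)-\nabla F_i\cdot\nabla F_k.
\]
The minimum of two different coordinates vanishes at every $e_j$, and $L_{ik}=0$. Hence \eqref{eq:weak} gives $\int h^2|\nabla M_{ik}|^2=o(1)$. With $\beta:=1/(3N)$ and sums over these pairs, define
\[
\eta:=\Big(1-\beta^{-1}\sum|M_{ik}|\Big)^+,\qquad\zeta:=\sum|\nabla M_{ik}|.
\]
Using also \eqref{eq:conc}, we find
\begin{equation}\label{eq:cut}
\int h^2\big(\zeta^2+|\nabla\eta|^2\big)+\int(1-\eta)|Y|^2=o(1).
\end{equation}

Let $u:=\sum_{i\in I_1}F_i$ and $O:=\{x\in\Omega:\eta>0\}$. At a point of $O\cap\{u>1/3\}$, some $i\in I_1$ has $F_i>\beta$. Every other $k\in I_1$ then satisfies
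\begin{equation}\label{eq:minor}
F_k=M_{ik},\qquad|F_k|<\beta.
\end{equation}
So this index $i$ is unique and locally constant. In the same way, $O\cap\{u<2/3\}$ carries a locally constant index $j\in I_2$. Where both are defined, $i\sim j$, since otherwise $M_{ij}>\beta$.

By \eqref{eq:cut}, $\int h^2\zeta|\nabla u|=o(1)$. The coarea formula and Sard's theorem provide a regular value $t\in(1/3,2/3)$ of $u$ and $u|_{\partial\Omega}$ with
\begin{equation}\label{eq:level}
\int_{\{u=t\}}h^2\zeta\,dS=o(1).
\end{equation}
Here $dS$ is counting measure if $m=1$.

3. Call the components of $O\setminus\{u=t\}$ \emph{cells}. Label a cell $v$ by its index $\ell(v)\in I_1$ if $u>t$ on $v$, and by its index $\ell(v)\in I_2$ otherwise. Let $\Sigma_{vv'}$ be the part of $O\cap\{u=t\}$ that has $v$ on one side and $v'$ on the other. Join $v$ and $v'$ if this set is nonempty; then $\ell(v)\sim\ell(v')$. Define
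\begin{gather*}
\mu_v:=\int_v\eta\,y_{\ell(v)}^2,\qquad
\gamma_{vv'}:=\int_{\Sigma_{vv'}}\eta h^2|\nabla u|\,dS,\\
\gamma_v(j):=\sum_{\ell(v')=j}\gamma_{vv'}.
\end{gather*}
On $v$ we have $|F-e_k|>\beta$ for all $k\ne\ell(v)$. By \eqref{eq:conc} and \eqref{eq:cut},
\begin{equation}\label{eq:mass}
\sum_v\sum_{k\ne\ell(v)}\int_vy_k^2=o(1),\qquad\sum_v\mu_v=1+o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:balance}
\sum_v\sum_{j\sim\ell(v)}|\gamma_v(j)-\mu_v|=o(1).
\end{equation}

By symmetry, consider cells with $u>t$. Since $\eta h^2$ vanishes on the rest of $\partial v$, the divergence theorem gives
\begin{multline*}
\sum_{v'}\int_{\Sigma_{vv'}}\eta h^2\partial_{\mathbf n}F_j\,dS\\
=\int_v\eta\operatorname{div}(h^2\nabla F_j)+\int_vh^2\nabla\eta\cdot\nabla F_j,
\end{multline*}
where $\mathbf n=-\nabla u/|\nabla u|$. For $j\sim\ell(v)$, the right-hand side equals $\mu_v$ up to errors whose absolute values sum to $o(1)$, by \eqref{eq:div}, \eqref{eq:cut}, and \eqref{eq:mass}. On $\Sigma_{vv'}$ we have $\sum_{k\in I_2}\partial_{\mathbf n}F_k=|\nabla u|$. The analogue of \eqref{eq:minor} for $I_2$ therefore yields
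\[
\big|\partial_{\mathbf n}F_j-\mathbf1_{\{\ell(v')=j\}}|\nabla u|\big|\le\zeta.
\]
Now \eqref{eq:level} proves \eqref{eq:balance}.

4. Let $W$ be the sum of $\gamma_{vv'}$ over all edges of the cell graph. By \eqref{eq:mass} and \eqref{eq:balance}, $2W=D+o(1)$.

The cell graph is countable, simple, and bipartite. If $m=1$, it is a union of paths. If $m=2$, its finite subgraphs are planar, because the cells are disjoint connected open sets and joined cells share a smooth boundary arc. In both cases a subgraph with $k$ vertices has at most $mk$ edges.

By Hall's theorem, the edges of any finite subgraph can thus be assigned to endpoints so that each vertex receives at most $m$ of them. An edge assigned to $v$ has weight at most $\max_j\gamma_v(j)$. Exhausting the graph, we obtain
\[
W\le m\sum_v\max_j\gamma_v(j)=m+o(1).
\]
Hence $D\le2m$, a contradiction.
\end{proof}

We can now describe all possible sequences of rates.

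\begin{theorem}\label{thm:general}
(i) Every $A$ and $\cC$ satisfy $\sigma_1\le\sigma_2\le\sigma_3=\sigma_m$ for all $m\ge3$.

(ii) Let $s_1\le s_2\le s_3$ be real. For $A=I$, there is a finite set $\cC\subset\R^{39\times39}$ with $\sigma_m(\cC)=s_m$ for $m=1,2,3$.
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{eq:rules} and Lemma~\ref{lem:net}.

For (ii), let $\cC_2$ and $\cC_3$ be the matrix sets of the graph tests for the cube graph ($N=8$, $D=3$) and for $K_{5,5}$ ($N=10$, $D=5$). By Lemma~\ref{lem:test}, all their rates are nonpositive, and each set has rate zero on its own network. The cube graph is planar. Lemmas~\ref{lem:test}, \ref{lem:net}, and \ref{lem:planar} therefore give, for $d=2,3$,
\begin{equation}\label{eq:step}
\sigma_m(\cC_d)<0~~(m<d),\qquad\sigma_m(\cC_d)=0~~(m\ge d).
\end{equation}
By \eqref{eq:rules}, the set $\{s_1\}\oplus(r\cC_2+s_2I)\oplus(r\cC_3+s_3I)$ has the required rates when $r$ is large.
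\end{proof}

\begin{remark}[Role of the Poincar\'e constant]
The three-dimensional sets behind part (i) are finely perforated, and their Poincar\'e constants may be very small. The next section shows that saturation fails if the sets must be convex or if $c$ is prescribed.
\end{remark}

\section{Stability Analysis on Convex Sets}
Let $M$ be the unit sphere $S^2\subset\R^3$ or the product $\mathbb T^d\subset\R^{2d}$ of unit circles. Write $d_M$ for geodesic distance and $Q_t:=e^{t\Delta_M}$. Varadhan's formula \cite{Va} states that the kernel $k_t$ of $Q_t$ satisfies
\begin{equation}\label{eq:var}
-4t\log k_t(p,q)\to d_M(p,q)^2\quad\text{uniformly as }t\to0.
\end{equation}

The space $\mathcal P$ of polynomials of degree at most two, restricted to $M$, is invariant under $\Delta_M$. Choose a basis $1,a_1,\dots,a_N$ with $-\Delta_Ma_j=\lambda_ja_j$ and $|a_j|\le1$. Together with $\Theta=M$ and $b_j:=a_j/(1+\lambda_j)$, this defines the \emph{$M$-test}. For $S^2$, we have $N=8$.

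We use two known estimates. The first combines the log-concavity of ground states \cite{BL} with the log-Harnack inequality \cite[Sec.~5.6]{BGL}. The second is Davies' estimate \cite{Da}.

\begin{theorem}[\cite{BL,BGL,Da}]\label{thm:known}
Let $V$ be smooth and convex on $\R^m$ and tend to infinity. Suppose that $H=-\Delta+V$ has least eigenvalue zero, with eigenfunction $\phi>0$. Then $P_tg:=\phi^{-1}e^{-tH}(\phi g)$ is a Markov semigroup, symmetric with respect to $\nu:=\phi^2dx$. For bounded measurable $g$ and $x,x',\xi\in\R^m$,
\begin{gather}
P_tg(x)\le\log P_te^g(x')+|x-x'|^2/(4t),\label{eq:harnack}\\
\|e^{-\xi\cdot x}e^{-tH}e^{\xi\cdot x}\|\le e^{t|\xi|^2}.\label{eq:davies}
\end{gather}
\end{theorem}

Give a nonempty set $K\subset\R^m$ the Euclidean distance. A map $f:K\to M$ is a \emph{submetry} if it is $1$-Lipschitz and, for all $x\in K$ and $q\in M$, some $x'\in K$ has $f(x')=q$ and $|x'-x|=d_M(f(x),q)$. We call $x'$ a \emph{lift} of $q$ from $x$.

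\begin{lemma}\label{lem:limit}
Fix $m$. If the defect of the $M$-test has infimum zero over bounded convex open sets in $\R^m$, then some $K\subset\R^m$ admits a submetry onto $M$.
\end{lemma}
\begin{proof}
1. Take a sequence with $\|y\|=1$ and $\cD(y)=o(1)$. The least eigenvalue of $H$ is at most $\cE(y)$, so we may take $c$ optimal. Choose a smooth convex $W\ge0$ that vanishes exactly on $\overline\Omega$. As $r\to\infty$, the operator $-\Delta+rW$ on $\R^m$, minus its least eigenvalue, converges to $H$. Extending $y$ by zero and $\theta$ by a constant, we may thus assume that $H$ is as in Theorem~\ref{thm:known}.

Put $\psi:=y/\phi$ and $\mu:=|y|^2dx$. For fixed $t$,
\[
\iint|\psi(x)-\psi(x')|^2P_t(x,dx')\nu(dx)\le2t\cE(y)=o(1).
\]
By the Cauchy--Schwarz inequality, this has two consequences. First,
\begin{equation}\label{eq:commute}
e^{-tH}(gy)=yP_tg+o(1)\quad\text{uniformly for }|g|\le1.
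\end{equation}
Second, $\mu(dx)P_t(x,dx')$ differs by $o(1)$ in total variation from the symmetric measure
\[
\pi_t:=|\psi(x)\psi(x')|\,\nu(dx)P_t(x,dx').
\]
In particular, $\mu P_t-\mu=o(1)$ in total variation.

By \eqref{eq:davies}, $\int e^{\xi\cdot(x'-x)}d\pi_t\le e^{t|\xi|^2}$. Averaging over a centered Gaussian $\xi$ with covariance $\alpha I/(2t)$ gives
\begin{equation}\label{eq:tail}
\int e^{\alpha|x'-x|^2/(4t)}d\pi_t\le(1-\alpha)^{-m/2}\qquad(0<\alpha<1).
\end{equation}

2. We show that for every continuous $g$ on $M$ and every $t>0$,
\begin{equation}\label{eq:factor}
\|P_t(g\circ\theta)-(Q_tg)\circ\theta\|_{L^2(\mu)}=o(1).
\end{equation}
By \eqref{eq:commute}, the left-hand side equals, up to $o(1)$,
\begin{equation}\label{eq:factor2}
\|e^{-tH}(g(\theta)y)-(Q_tg)(\theta)y\|.
\end{equation}
The functions $y$ and $a_j(\theta)y$ are approximate eigenvectors of $R$, and $e^{-tH}$ is a fixed continuous function of $R$. Hence \eqref{eq:factor} holds for $g\in\mathcal P$.

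Now let $g$ be smooth and $0<\tau<1$. Extend $g$ to the ambient space, and let $g_p\in\mathcal P$ be its second-order Taylor polynomial at $p\in M$. Then $|g-g_p|\le\kappa r_p$ on $M$, where $\kappa$ depends only on the $C^3$ norm of $g$ and
\[
r_p(q):=\tau^{1/2}|q-p|^2+\tau^{-1/2}|q-p|^4.
\]
Since $M$ lies on a sphere, $|q-p|^2$ is affine in $q\in M$, so $r_p\in\mathcal P$. Also $Q_\tau r_p(p)=O(\tau^{3/2})$ uniformly in $p$.

For fixed $\tau$, the families $g_p$ and $r_p$ are bounded in the finite-dimensional space $\mathcal P$. We may therefore apply the case already proved with $p=\theta(x)$. It follows that \eqref{eq:factor2} at time $\tau$ is at most $O(\tau^{3/2})+o(1)$.

Take $\tau=t/k$ and apply this bound to $g,Q_\tau g,\dots,Q_{t-\tau}g$, whose $C^3$ norms are uniformly bounded. Since $e^{-\tau H}$ is a contraction, \eqref{eq:factor2} at time $t$ is at most $O(t\tau^{1/2})+o(1)$. Letting $k\to\infty$ proves \eqref{eq:factor} for smooth $g$, and density gives it for continuous $g$.

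3. By a diagonal argument, there are sets $E^0$ with $\mu(E^0)\to1$ on which the convergence in \eqref{eq:factor} is uniform, for each continuous $g$ and each rational $t>0$. Suppose that points $x,x'\in E^0$ satisfy $\theta(x)\to p$, $\theta(x')\to p'$, and $|x-x'|\to r$. Then \eqref{eq:harnack} yields
\[
Q_tg(p)\le\log Q_te^g(p')+r^2/(4t).
\]
Take $g=d_M(\cdot,p')^2/(4t)$, multiply by $4t$, and let $t\to0$. The logarithmic term vanishes by \eqref{eq:var}, so
\begin{equation}\label{eq:lip}
d_M(p,p')\le r.
\end{equation}

4. Let $E$ be any sequence of measurable sets with $\mu(E)\to1$. We claim that there are measurable $E'\subset E$ with $\mu(E')\to1$ such that, uniformly for $x\in E'$ and $q\in M$, some $x'\in E$ satisfies
\begin{equation}\label{eq:lift}
d_M(\theta(x'),q)=o(1),\quad|x'-x|\le d_M(\theta(x),q)+o(1).
\end{equation}

Fix $q$ and $\varepsilon>0$. Choose a continuous $g:M\to[0,1]$ supported within distance $\varepsilon$ of $q$, with $g(q)=1$. Put
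\[
\rho(x):=d_M(\theta(x),q),\qquad\omega(x):=e^{-(\rho(x)+\varepsilon/2)^2/(4t)}.
\]
For small $t$, \eqref{eq:var} gives $(Q_tg)\circ\theta\ge4\omega$. For fixed $t$, the function $\omega$ has a positive lower bound. Steps 1 and 2 thus show that, outside a set of $\mu$-measure $o(1)$,
\begin{equation}\label{eq:two}
P_t(g\circ\theta)(x)\ge3\omega(x),\qquad P_t(x,\R^m\setminus E)\le\omega(x).
\end{equation}

Choose $\alpha<1$ such that $\alpha(\rho+\varepsilon)^2\ge(\rho+\varepsilon/2)^2+\varepsilon^2/2$ for $0\le\rho\le\operatorname{diam}M$. Let
\[
J(x):=P_t\big(x,\{x':|x'-x|>\rho(x)+\varepsilon\}\big).
\]
Comparison with $\pi_t$ and \eqref{eq:tail} give
\[
\int\frac J\omega\,d\mu\le(1-\alpha)^{-m/2}e^{-\varepsilon^2/(8t)}+o(1).
\]
The same quantity bounds $\mu\{J>\omega\}$. If \eqref{eq:two} holds and $J(x)\le\omega(x)$, then some $x'\in E$ has $g(\theta(x'))>0$ and $|x'-x|\le\rho(x)+\varepsilon$. Since $t$ may be arbitrarily small, such an $x'$ exists for all $x$ outside a set of measure $o(1)$. Using finite $\varepsilon$-nets of points $q$ and letting $\varepsilon\to0$ slowly proves the claim.

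5. Starting from $E^0$, define $E^{j+1}:=(E^j)'$. Choose base points that eventually belong to every $E^j$, and translate them to the origin. Along a subsequence, each of the graphs $\{(x,\theta(x)):x\in E^j\}$ converges in the Kuratowski sense to a closed set $\Gamma_j\subset\R^m\times M$. These sets decrease and meet $\{0\}\times M$, so $\Gamma:=\bigcap_j\Gamma_j$ is nonempty.

By \eqref{eq:lip}, $\Gamma$ is the graph of a $1$-Lipschitz map. By \eqref{eq:lift}, for $(x,p)\in\Gamma$ and $q\in M$, every $\Gamma_j$ contains a point $(x',q)$ with $|x'-x|\le d_M(p,q)$. By compactness, so does $\Gamma$. The map is therefore a submetry.
\end{proof}

The next lemma adapts the usual horizontal lifts and focal points of Riemannian submersions \cite{GW} to an arbitrary set $K$.

\begin{lemma}\label{lem:submetry}
Let $K\subset\R^m$. There is no submetry $K\to\mathbb T^d$ if $d>m$. There is no submetry $K\to S^2$ for any $m$.
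\end{lemma}
\begin{proof}
1. Let $f:K\to M$ be a submetry, let $x\in K$, and let $\gamma$ be a unit-speed geodesic with $\gamma(0)=f(x)$. Both manifolds have injectivity radius $\pi$. For $0<r<\pi/2$, lift the points $\gamma(jr)$ successively in both directions from $x$. Consecutive lifts are at distance $r$, and second neighbors are at distance at least $2r$. So the lifts are $x+jrw$, $j\in\mathbb Z$, for a unit vector $w$.

For $0<r'<\pi/2$, any lift of $\gamma(r')$ from $x$ is at distance at least $r+r'$ from $x-rw$, and hence equals $x+r'w$. Thus short lifts are unique, $w$ does not depend on $r$, and $f(x+tw)=\gamma(t)$ for all $t\in\R$.

Define $J_x(t\gamma'(0)):=tw$. This map is homogeneous, preserves norms, and satisfies $f(x+J_xv)=\exp_{f(x)}v$. The Lipschitz bound at small scales gives $|J_xv\pm J_xv'|\ge|v\pm v'|$. Hence $J_x$ preserves inner products and is a linear isometry into $\R^m$. This proves the first assertion.

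2. Let $M=S^2$ and $x_j:=x+j\pi w$. By uniqueness of short lifts, the range of $J_{x_j}$ is spanned by $w$ and a unit vector $n_j\perp w$. For $j\ne k$, consider
\[
x(\varphi):=x_k+(j-k)\pi(w\cos\varphi+n_k\sin\varphi)\in K.
\]
All geodesics from $f(x_k)$ meet again at multiples of $\pi$, so $f(x(\varphi))=f(x_j)$. This point is at distance one from $f(x_j+n_j)$. Therefore
\[
|x(\varphi)-x_j-n_j|\ge1,
\]
with equality at $\varphi=0$. Differentiating there gives $n_j\cdot n_k=0$. We obtain infinitely many orthonormal vectors in $\R^m$, a contradiction.
\end{proof}

In contrast, a Hilbert space does admit Riemannian submersions onto compact Lie groups, by parallel transport \cite{TT}. The product of rotations below is a finite version of that idea.

\begin{lemma}\label{lem:ball}
Let $\delta_r$ be the defect of the $M$-test on the ball of radius $r$ in $\R^m$, with optimal $c$. For a suitable $\theta:\R^m\to M$, one has $\delta_r\to0$ as $r\to\infty$ if $M=\mathbb T^m$, and $\limsup_r\delta_r\le\kappa/m$ if $M=S^2$. Here $\kappa$ does not depend on $m$.
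\end{lemma}
\begin{proof}
Let $\theta$ be smooth and periodic. Take $y=r^{-m/2}y_0(x/r)$, where $y_0$ is smooth, has compact support in the unit ball, and has norm one. Then $\cE(y)\to0$ and $\|R(a_jy)-b_jy\|\le\|(H-\lambda_j)(a_jy)\|$. Hence
\begin{equation}\label{eq:mean}
\limsup_{r\to\infty}\delta_r\le\sum_j\operatorname{mean}|(\Delta+\lambda_j)(a_j\circ\theta)|^2.
\end{equation}
For the torus, $\theta(x)=x\bmod2\pi$ makes the right-hand side zero.

For the sphere, choose unit vectors $\xi_1,\dots,\xi_m\in\R^3$ with $\xi_k\cdot\xi_{k+1}=1/\sqrt3$. Let $O_k$ be the rotation about $\xi_k$ through the angle $\sqrt{3/m}\,x_k$. Fix $p\in S^2$ and set
\[
\theta(x):=O_1\cdots O_mp,\qquad\omega_k:=O_1\cdots O_{k-1}\xi_k.
\]
Changing $x_k$ rotates $\theta(x)$ about $\omega_k$. If $X_1,X_2,X_3$ generate the rotations about the coordinate axes, then $\Delta_{S^2}=\sum_iX_i^2$ and
\[
\Delta(a\circ\theta)=\sum_{i,l}\Sigma_{il}(X_iX_la)\circ\theta,\qquad
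\Sigma:=\frac3m\sum_k\omega_k\omega_k^\top.
\]
For $k\ge2$, the choice $1/\sqrt3$ makes the mean of $\omega_k\omega_k^\top$ over $x_{k-1}$ equal to $I/3$. The vectors $\omega_j$ with $j<k$ do not depend on $x_{k-1}$. Thus the matrices $\omega_k\omega_k^\top-I/3$ are orthogonal in mean square, and the mean squared Frobenius norm of $\Sigma-I$ is $6/m$. Now apply \eqref{eq:mean}.
\end{proof}

The three lemmas give the second main result.

\begin{theorem}\label{thm:convex}
Let $A=I$.

(i) Every nondecreasing, eventually constant real sequence equals $(\sigma_m^\cv(\cC))_{m\ge1}$ for some $n$ and some compact $\cC\subset\R^{n\times n}$.

(ii) There are a compact set $\cC\subset\R^{17\times17}$ and $\kappa>0$ such that
\[
-\kappa/m\le\sigma_m^\cv(\cC)<0\qquad\forall m\ge1.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:limit} and \ref{lem:submetry}, the defect has a positive infimum over convex sets in $\R^m$ if $M=\mathbb T^d$ with $d>m$, or if $M=S^2$. Lemma~\ref{lem:test} gives $\sigma_m^\cv<0$ in these cases.

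Lemmas~\ref{lem:test} and \ref{lem:ball} supply the lower bounds. The matrices of the $\mathbb T^d$-test therefore satisfy \eqref{eq:step} for $\sigma^\cv_m$, and (i) follows by direct sums as in Theorem~\ref{thm:general}. The matrices of the $S^2$-test satisfy (ii), after $\kappa$ is enlarged to cover small $m$.
\end{proof}

Finally, we prescribe $c$, as in \cite{W}, and drop convexity.

\begin{corollary}\label{cor:fixed}
Let $A=I$. For every $m\ge1$ and $c>0$, there are $n$ and a finite set $\mathcal B\subset\R^{n\times n}$ with the following properties. The system \eqref{eq:pde} is exponentially stable for every bounded open $\Omega\subset\R^m$ with Poincar\'e constant $c$ and every measurable $B:\Omega\to\mathcal B$. It has an exponentially growing solution for some $\mathcal B$-valued $B$ on the ball in $\R^{m+1}$ whose optimal Poincar\'e constant is $c$.
\end{corollary}
\begin{proof}
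1. Use the $\mathbb T^{m+1}$-test. We claim that, for some $c_0$, its defect has a positive lower bound over all sets in $\R^m$ equipped with a Poincar\'e constant at least $c_0$.

Otherwise, there is a sequence with constants tending to infinity, $\|y\|=1$, and $\cD(y)=o(1)$. Then $\|\nabla y\|=o(1)$. Enclose $\Omega$ in a ball $U$ whose radius tends to infinity. The operator
\[
S:=(1-\Delta_U)^{-1}-(1-\Delta_\Omega)^{-1}
\]
preserves positivity, and each of the two resolvents moves $|y|$ by at most $\|\nabla y\|$. Hence $\|S(a_jy)\|\le\|S|y|\|=o(1)$. The shifts in \eqref{eq:shift} tend to zero, so the defect on $U$ tends to zero. This contradicts Lemmas~\ref{lem:limit} and \ref{lem:submetry}.

2. By Lemma~\ref{lem:test}, all these sets have rate at most $-2\gamma$ for some $\gamma>0$. By Lemma~\ref{lem:ball}, a ball in $\R^{m+1}$ with optimal constant $c_1\ge c_0$ has an arrangement with rate greater than $-\gamma$. By Lemma~\ref{lem:lsc}, we may choose this arrangement to take values in a finite set $\cC_0$ of matrices of the test. After dilation,
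\[
\mathcal B:=(c_1/c)^2\big(\cC_0+(\gamma+c_1^{-2})I\big)
\]
has both properties.
\end{proof}

\section{Examples}
\subsection{Planar case}
In \eqref{eq:reaction}, take $N=10$, $\epsilon=1/480$, $a_i=\mathbf1_{\{i\}}$, and
\[
b_i(\ell)=\frac1{66}\begin{cases}
16&\text{if }i=\ell\\
5&\text{if $i-\ell$ is even and nonzero}\\
6&\text{if $i-\ell$ is odd.}
\end{cases}
\]
This is the graph test for $K_{5,5}$. It gives ten rational $21\times21$ matrices with $\sigma_2<0=\sigma_3$. After adding $bI$ with $0<b<-\sigma_2$, every planar arrangement is exponentially stable, while some three-dimensional arrangement is unstable. No criterion that depends only on $A$ and $\cC$, and is valid in all dimensions, can certify this planar stability.

\subsection{Convex case}
For $\theta\in S^2$, take $N=8$, $\epsilon=1/384$, and
\[
(a_j)=(\theta_1,\,\theta_2,\,\theta_3,\,\theta_1\theta_2,\,\theta_1\theta_3,\,\theta_2\theta_3,\,\theta_1^2-\theta_2^2,\,\theta_2^2-\theta_3^2).
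\]
Set $b_j=a_j/3$ for $j\le3$ and $b_j=a_j/7$ otherwise. This is the system of Theorem~\ref{thm:convex}(ii). Adding $bI$ with any $b>0$ makes it unstable on some convex set. The least dimension of such a set is $O(1/b)$ and tends to infinity as $b\to0$. Without convexity, dimension three suffices for every $b>0$, by Theorem~\ref{thm:general}.

\section{Conclusion}
When the domain and its Poincar\'e constant are free, the worst growth rate can distinguish exactly three cases: $m=1$, $m=2$, and $m\ge3$. For convex domains, or for a prescribed Poincar\'e constant, every dimension can matter. Our strict inequalities are proved by contradiction and give no numerical value for the gaps. It remains open how few components suffice for a gap, and whether the order $1/m$ in Theorem~\ref{thm:convex} is sharp.

\appendix[Proof of Lemma~\ref{lem:net}]
We use two known facts.
\begin{itemize}
\item[(F1)] If nonnegative closed quadratic forms $\Gamma$-converge in $L^2$, and sequences with bounded form and norm are precompact, then the resolvents converge in norm; see \cite{KS}.
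\item[(F2)] Let $U\subset\R^m$ be a ball, $m\ge2$, and $0\le V\in L^\infty(U)$. There are open sets $\Omega_k\subset U$ such that $(-\Delta_{\Omega_k})^{-1}\to(-\Delta_U+V)^{-1}$ in norm, with Dirichlet conditions throughout \cite{DM}, \cite[Ch.~4]{BB}.
\end{itemize}
By Lemma~\ref{lem:lsc}, each approximation below lowers the growth rate by at most an arbitrarily small amount.

1. We first approximate an arrangement on $\Omega$ by networks. We may assume that $C$ takes finitely many values. Let $\Pi$ be the orthogonal projection onto step functions for a finite partition that refines the level sets of $C$. Since $e^{-tH}$ is a positivity preserving contraction, $t^{-1}\Pi(I-e^{-tH})\Pi$ is a network in the basis of normalized indicators. Its resolvent, extended by zero, differs by at most $t$ from
\[
\big(I+t^{-1}(I-\Pi e^{-tH}\Pi)\big)^{-1}.
\]
As the mesh tends to zero, $\Pi e^{-tH}\Pi\to e^{-tH}$ in norm by compactness. Letting $t\to0$ afterwards, we obtain $R$ as a norm limit. Thus $\sigma_m\le\sigma_*$.

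2. Conversely, let $H$ be a network. We may assume that its graph is connected. The Perron--Frobenius theorem gives $H\psi=h_0\psi$ with $\psi_i>0$ and $h_0\ge0$. With $w_i=\psi_if_i$ and $\gamma_{ij}:=-H_{ij}\psi_i\psi_j$,
\begin{equation}\label{eq:netform}
(w,Hw)=\sum_{i<j}\gamma_{ij}|f_i-f_j|^2+h_0|w|^2.
\end{equation}
Inside a ball $U$, represent the vertices by separated balls $U_i$. Represent the edges by separated tubes $T_{ij}$, attached at their ends, so that the union is a Lipschitz domain $W\Subset U$. This is possible in $\R^3$, and in $\R^2$ if the graph is planar. Extend $C$ to $U$ by the value $C(i)$ on $U_i$ and $C(1)$ elsewhere.

Let $\tau_{ij}$ be the least Dirichlet integral on $T_{ij}$ with values $0$ and $1$ on its two ends. Define
\[
\rho:=\begin{cases}
\psi_i^2/|U_i|&\text{on }U_i\\
\varepsilon\gamma_{ij}/\tau_{ij}&\text{on }T_{ij}\\
\varepsilon^2&\text{elsewhere in }U.
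\end{cases}
\]
Let $H_\varepsilon$ be the operator on $L^2(U)$ with the form
\[
\sqrt\rho f\mapsto\varepsilon^{-1}\!\int\rho|\nabla f|^2+h_0\!\int\rho|f|^2,\qquad f\in H^1_0(U).
\]

Suppose that this form and $\|\sqrt\rho f\|$ stay bounded as $\varepsilon\to0$. Then $f$ is bounded in $H^1(W)$, and $\nabla f\to0$ on each $U_i$. Poincar\'e's inequality on $U$ gives $\varepsilon^2\int_U|f|^2=O(\varepsilon)$. Along a subsequence, therefore,
\[
\sqrt\rho f\to\sum_i\psi_if_i|U_i|^{-1/2}\mathbf1_{U_i}\quad\text{in }L^2(U)
\]
for some constants $f_i$. Weak lower semicontinuity on the tubes bounds the lower limit of the form from below by \eqref{eq:netform}. This value is attained in the limit by any fixed $f\in H^1_0(U)$ that equals $f_i$ on $U_i$ and minimizes the Dirichlet integral on each tube. By (F1), $H_\varepsilon\to H$, where $e_i$ is identified with $|U_i|^{-1/2}\mathbf1_{U_i}$.

3. Fix $\varepsilon$ and mollify $\rho$. The mollified weights converge almost everywhere and have common positive upper and lower bounds, so (F1) applies again. For smooth $\rho$,
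\[
H_\varepsilon=\varepsilon^{-1}\big(-\Delta_U+\Delta\sqrt\rho/\sqrt\rho\big)+h_0.
\]
After dilation, this is a nonnegative operator $-\Delta+V$ on a ball, with $V$ bounded. Adding a small constant makes it strictly positive.

Choose $c>0$ with $V+c^{-2}\ge0$, and apply (F2) to this potential. For large $k$, the first Dirichlet eigenvalue of $\Omega_k$ exceeds $c^{-2}$. Thus $c$ is a Poincar\'e constant of $\Omega_k$, and $-\Delta_{\Omega_k}-c^{-2}\to-\Delta+V$. This proves $s(H,C)\le\sigma_3$, and $s(H,C)\le\sigma_2$ in the planar case. \hfill$\square$

\end{document}
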